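# SHARP ERROR RATES FOR EXACT AND SMOOTHED TOTAL VARIATION MINIMIZATION UNDER AN $l^\infty$ CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** An image with $n$ pixels is corrupted by independent uniform noise of known amplitude. It is restored by minimizing the discrete isotropic total variation, or a smoothing of it, under the $l^\infty$ constraint given by the noise. We find the order of the mean square error inside a window where the image is $C^2$, with no assumption outside the window. The answer depends on how the Huber parameter $\mu$ compares with the slope of the image. Below the slope, and in particular without smoothing, the error has exact order $n^{-6/7}$, provided the level lines avoid three directions of the grid and are not all straight. Above the slope it is $O(\log n/n)$. This bound is attained unless the image is harmonic, and it is minimax up to the logarithm. The square root smoothing obeys the second bound as soon as $\mu$ is at least a constant times $n^{-1/2}$. Finally, a restarted Nesterov scheme reaches this accuracy in $O(n^{1/4}\log^2 n)$ iterations, and no local scheme can lower the exponent $1/4$.

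**Key words.** total variation, Huber function, bounded noise, random obstacles, minimax rates, Nesterov scheme, complexity.

**AMS subject classifications.** 94A08, 62G08, 65K10, 68U10

## 1. Introduction.

We study the accuracy of the images restored by the model

$$\inf_{|u-f|_\infty\le\alpha} J(u) \tag{1.1}$$

and by its smoothed version

$$\inf_{|u-f|_\infty\le\alpha} J_\mu(u). \tag{1.2}$$

Here $J$ is the discrete total variation and $J_\mu$ is its Huber approximation. The datum $f$ is an image with $n$ pixels to which uniform noise on $[-\alpha,\alpha]$ has been added.

Weiss, Blanc-Féraud and Aubert [16] pass from (1.1) to (1.2) in order to apply Nesterov's scheme [11]. On a decompression experiment they also observe that, for bounded noise, the smoothed solution looks better than the exact one [16, §5.4.1]; see also [15]. This raises a question: *is the improvement only visual, or does smoothing change the order of the error?*

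We know of no earlier rate in $n$ for either model. Constraints and data terms of $l^\infty$ type have been used for quantization and uniform noise [1, 5, 15]. Deterministic estimates in Bregman distance [2] describe the limit of small noise, whereas here $\alpha$ is fixed. The risk bounds of [3, 7] and the recent pixelwise bounds of [17] concern least squares fitting under Gaussian noise. For that noise, the minimax mean square error on a $C^2$ ball is $n^{-2/3}$ [13]. Noise with sharp endpoints is known to allow faster rates. These have been obtained for parametric models by consistent reconstruction [12], and in nonparametric models by estimators built from local extreme values with a bandwidth [6, 8, 9]. Those analyses do not apply to (1.1) or (1.2).

We show that the order does change. On a smooth region with curved level lines in general position, (1.1) has error of exact order $n^{-6/7}$. The same holds for (1.2) while $\mu$ stays below the slope of the image. Once $\mu$ exceeds the slope, the error drops to $O(\log n/n)$, with no upper limit on $\mu$ and no bandwidth to choose. The exponent $6/7$ comes from the forward difference gradient, which makes the linearized problem behave like a heat equation along the level lines. The logarithm comes from the capacity of a point in the plane, as in the homogenization of obstacles by Cioranescu and Murat [4].

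The paper is organized as follows:

- Section 2 fixes the notations.
- Section 3 states the results.
- Section 4 reduces them to inequalities for random obstacles.
- Sections 5 and 6 treat $\mu$ below and above the slope.
- Section 7 counts the iterations.
- Section 8 discusses the scope of the results. Two proofs are deferred to the appendix.

## 2. Notations and definitions.

**2.1. Notations.** The grid is $\{1,\dots,m\}^2$ and $n=m^2$. As in [16],

$$\nabla u(x)=(u(x+e_1)-u(x),\ u(x+e_2)-u(x)),$$

a component being zero when $x+e_i$ is outside the grid. We set $\operatorname{div}=-\nabla^*$ and

$$J_\mu(u)=\sum_x\psi_\mu(\nabla u(x)),\qquad \tilde J_\mu(u)=\sum_x\tilde\psi_\mu(\nabla u(x)).$$

Here $\psi_\mu(\zeta)=|\zeta|$ if $|\zeta|\ge\mu$ and $\psi_\mu(\zeta)=\frac{|\zeta|^2}{2\mu}+\frac\mu2$ otherwise, so that $J_0=J$. The square root smoothing is $\tilde\psi_\mu(\zeta)=\sqrt{|\zeta|^2+\mu^2}$.

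The datum is $f=u^0+\xi$. The $\xi(x)$ are independent and uniform on $[-\alpha,\alpha]$, with $0<\alpha\le1$ fixed. We write $K=\{u:|u-f|_\infty\le\alpha\}$, so that $u^0\in K$. If there are several minimizers on $K$, any measurable choice is allowed.

For a square $P\subset\mathbb R^2$, let $P_m=\{x\in\mathbb Z^2:x/m\in P\}$. We fix concentric closed squares $Q'\subsetneq Q''\subsetneq Q\subset(0,1)^2$ with sides parallel to the axes, and a function $U\in C^2(Q)$. We assume that

$$u^0(x)=U(x/m)\quad\text{for }x\in Q_m.$$

Outside $Q_m$ the image $u^0$ is arbitrary. The *risk* of a restored image $u$ is

$$R(u)=\frac1n\,\mathbb E\sum_{x\in Q'_m}|u(x)-u^0(x)|^2 .$$

The positive constants $c,C$ may depend on $U$, on the squares, and on the number $\gamma$ introduced in section 3. They do not depend on $m$, $\mu$ or $\alpha$. All statements hold for $m$ large enough, with a threshold that may also depend on $\alpha$.

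**2.2. Definitions and a result of convex optimization.**

DEFINITION 2.1 (Admissible errors). *A function $h$ is admissible if $u^0+h\in K$, that is, $\xi-\alpha\le h\le\xi+\alpha$. In particular $|h|\le2\alpha$.*

DEFINITION 2.2 (Pins). *Let $0<s\le2\alpha$. A pixel $x$ is an upper $s$-pin if $\xi(x)\le s-\alpha$, and a lower $s$-pin if $\xi(x)\ge\alpha-s$.*

Each of these events has probability $s/(2\alpha)$. An admissible $h$ satisfies $h\le s$ at upper $s$-pins and $h\ge-s$ at lower $s$-pins.

We shall use Nesterov's scheme. Let $E$ be convex with $\Lambda$-Lipschitz gradient, let $\Pi_K$ be the Euclidean projector, and let $x^0\in K$. The scheme is

$$y^k=\Pi_K\Big(x^k-\tfrac1\Lambda\nabla E(x^k)\Big),\quad w^k=\Pi_K\Big(x^0-\tfrac1\Lambda\sum_{i\le k}\tfrac{i+1}2\nabla E(x^i)\Big),\quad x^{k+1}=\tfrac{2w^k+(k+1)y^k}{k+3}.$$

By [11, Theorem 2] and convexity,

$$E(y^N)-E(v)\le\frac{2\Lambda\,|v-x^0|_2^2}{(N+1)(N+2)}\qquad\text{for every }v\in K. \tag{2.1}$$

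For $E=J_\mu$ or $\tilde J_\mu$ we take $\Lambda=8/\mu$.

## 3. Presentation of the results.

The slope of $u^0$ in the window is about $|\nabla U|/m$ per pixel. We therefore compare $\mu$ with $\gamma/m$, where $\gamma$ is fixed.

**3.1. Smoothing below the slope.**

THEOREM 3.1. *Assume that $0\le\gamma<\min_Q|\nabla U|$ and $0\le\mu\le\gamma/m$. Let $\bar u$ minimize $J_\mu$ on $K$.*

1. *If*
$$\partial_1U\cdot\partial_2U\cdot(\partial_1U-\partial_2U)\neq0\quad\text{everywhere on }Q, \tag{3.1}$$
*then $R(\bar u)\le C\alpha^{8/7}n^{-6/7}$.*
2. *If the curvature $\operatorname{div}(\nabla U/|\nabla U|)$ is not identically zero on $Q'$, then $R(\bar u)\ge c\,\alpha^{8/7}n^{-6/7}$.*

Condition (3.1) says that the level lines are nowhere parallel to $e_1$, $e_2$ or $e_1-e_2$.

**3.2. Smoothing above the slope.**

THEOREM 3.2. *Let $\mu\ge\gamma/m$, and assume one of the following:*

*(i) $\gamma>\max_Q|\nabla U|$ and $\bar u$ minimizes $J_\mu$ on $K$;*

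*(ii) $\gamma>0$ and $\bar u$ minimizes $\tilde J_\mu$ on $K$.*

*Then $R(\bar u)\le C\alpha\log n/n$. This bound depends on $U$ only through an upper bound on $\|U\|_{C^2}$ and, in case (i), a lower bound on $\gamma-\max_Q|\nabla U|$.*

*In case (i), if $\Delta U$ is not identically zero on $Q'$, then also $R(\bar u)\ge c\,\alpha\log n/n$.*

No estimator improves on this by more than the logarithm.

PROPOSITION 3.3. *Let $\epsilon>0$. Every estimator has risk at least $c_\epsilon\,\alpha/n$ for some image sampled on $Q_m$ from a function $V$ with $\|V-U\|_{C^2}\le\epsilon$.*

The proof is a standard application of Assouad's lemma; see section 9.2.

**3.3. Summary.** Table 3.1 collects the rates, under the assumptions of the two theorems.

TABLE 3.1. *Order of the risk for fixed $\alpha$ and $\mu=\gamma/m$.*

| | $\gamma=0$ | $\gamma>0$, below the slope | $\gamma$ above the slope |
|---|---|---|---|
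| Huber | $n^{-6/7}$ | $n^{-6/7}$ | $\log n/n$ |
| Square root | $n^{-6/7}$ | $O(\log n/n)$ | $O(\log n/n)$ |

## 4. A local energy inequality.

We call *setting I* the assumptions on $\gamma$ and $\mu$ in Theorem 3.1, and *setting II* those in Theorem 3.2. Define

$$\text{I: }\ \Psi=\psi_\mu,\quad t=\alpha^{4/7}m^{-6/7};\qquad\qquad\text{II: }\ \Psi=\mu m\,\psi_\mu\ \text{ or }\ \mu m\,\tilde\psi_\mu,\quad t=\frac{\sqrt{\alpha\log m}}m .$$

In both settings $\bar u$ minimizes $\sum\Psi(\nabla u)$ on $K$, and the announced risk is of order $t^2$.

**4.1. The Bregman distance.** For $x\in Q''_m$, let $z(x)=D\Psi(\nabla u^0(x))$ and

$$B_x(\zeta)=\Psi(\nabla u^0(x)+\zeta)-\Psi(\nabla u^0(x))-z(x)\cdot\zeta\ \ge0 .$$

For a set $S$ of pixels, put $B(h;S)=\sum_{x\in S}B_x(\nabla h(x))$. Let $\rho(s)=\min(ms^2,s)$.

LEMMA 4.1. *On $Q''_m$ we have*

$$B_x(\zeta)\le Cm|\zeta|^2,\qquad|\operatorname{div}z|\le C/m. \tag{4.1}$$

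*Moreover, with $u=u^0+h$,*

$$B_x(\nabla h)\ge|\nabla u|-z\cdot\nabla u\quad\text{in setting I}, \tag{4.2}$$

$$B_x(\zeta)\ge c\,\rho(|\zeta|)\quad\text{in setting II}. \tag{4.3}$$

*Proof.* Put $a=\nabla u^0(x)$. Then $ma=\nabla U(x/m)+O(1/m)$, and $a$ changes by $O(m^{-2})$ from one pixel to the next.

In setting I we have $|a|>\mu$, $|a|\ge c/m$ and $z=a/|a|$. This gives the bound on $\operatorname{div}z$. For all $w\in\mathbb R^2$,

$$|w|\le\psi_\mu(w)\le\frac{|w|^2}{2|a|}+\frac{|a|}2 .$$

Taking $w=a+\zeta$ gives (4.2) and $B_x(\zeta)\le|\zeta|^2/(2|a|)$.

In setting II, $D\Psi$ is $m$-Lipschitz, which gives (4.1). On a ball of radius $c/m$ about $a$, the Hessian of $\Psi$ is at least $cm$. Indeed, in case (i) this ball lies in the quadratic zone. In case (ii) the Hessian at $w$ is at least $m\mu^3(|w|^2+\mu^2)^{-3/2}$, and $|w|\le C\mu$. So (4.3) holds for $|\zeta|\le c/m$, and convexity of $B_x$ extends it to all $\zeta$. □

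**4.2. How to remove the influence of the rest of the image?** We use a cutoff argument of Caccioppoli type. For $g$ supported in $Q''_m$ away from its boundary, set

$$\Gamma(g)=\sum g\operatorname{div}z-\sum_xB_x(\nabla g(x)).$$

PROPOSITION 4.2. *Let $P\subset P'\subset Q''$ be concentric squares whose half-sides differ by $\delta\ge20/m$. Let $h=\bar u-u^0$, and let $g$ be admissible and supported in $P_m$. Then*

$$B(h;P_m)+\Gamma(g)\le\frac Cm\sum_{P'_m}\big(|h|+\delta^{-2}h^2\big). \tag{4.4}$$

*Proof.* Choose $0\le\eta\le1$ with $|\nabla\eta|\le C/(\delta m)$, equal to $1$ within distance $2$ of $P_m$ and to $0$ within distance $2$ of the complement of $P'_m$. Let $\phi=\eta^2$. Let $\bar\phi(x)$ be the maximum of $\phi$ on $T(x)=\{x,x+e_1,x+e_2\}$.

The function $h'=(1-\phi)h+\phi g=(1-\phi)h+g$ is admissible. Minimality of $\bar u$ and summation by parts give

$$\sum_{\bar\phi(x)>0}\big(B_x(\nabla h)-B_x(\nabla h')\big)\le\sum(\phi h-g)\operatorname{div}z. \tag{4.5}$$

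If $T(x)$ meets $P_m$, then $\bar\phi(x)=1$ and $\nabla h'(x)=\nabla g(x)$. At the other pixels of the sum,

$$\nabla h'=(1-\bar\phi)\nabla h+r,\qquad|r|\le\frac{C\bar\phi^{1/2}}{\delta m}\max_{T(x)}|h| .$$

There, convexity and (4.1) yield

$$B_x(\nabla h')\le(1-\bar\phi)B_x(\nabla h)+\bar\phi\,B_x(r/\bar\phi)\le B_x(\nabla h)+\frac C{\delta^2m}\max_{T(x)}h^2 .$$

Insert this in (4.5) and use $|\operatorname{div}z|\le C/m$. □

**4.3. Two consequences.** Let $q=\lceil3\log_2m\rceil$. Let $Q'=P^0\subset P^1\subset\dots\subset P^{2q}=Q''$ be equally spaced concentric squares. Their spacing $\delta$ is of order $1/\log m$.

COROLLARY 4.3. *Suppose that for each pair $(P,P')=(P^i,P^{i+1})$ there is a random variable $Z$, with $\mathbb EZ\le Cnt^2$, such that every admissible $h$ satisfies*

$$\sum_{P_m}h^2\le Z+Cmt\,B(h;P'_m). \tag{4.6}$$

*Then $R(\bar u)\le Ct^2$.*

*Proof.* Let $h=\bar u-u^0$ and $X_j=\mathbb E\sum_{P^{2j}_m}h^2$. Apply (4.6), and then (4.4) with $g=0$. Since $t\delta^{-2}\to0$,

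$$X_j\le Cnt^2+Ct\,\mathbb E\sum_{P_m^{2j+2}}\big(|h|+\delta^{-2}h^2\big)\le Cnt^2+\tfrac12X_{j+1}.$$

As $X_q\le4n$, we get $X_0\le Cnt^2+4/m\le Cnt^2$. □

COROLLARY 4.4. *Let $P$ be a fixed square in the interior of $Q'$. If some random admissible $g$ supported in $P_m$ satisfies $\mathbb E\Gamma(g)\ge cmt$, then $R(\bar u)\ge ct^2$.*

*Proof.* Apply (4.4) with a fixed $P'\subset Q'$, and use $h^2\le2|h|$. This gives $\mathbb E\sum_{Q'_m}|h|\ge cnt$. Conclude by the Cauchy–Schwarz inequality. □

## 5. Exact total variation and smoothing below the slope.

This section proves Theorem 3.1. We work in setting I, where

$$(\alpha/t)^{4/3}=m^2t. \tag{5.1}$$

The proof makes the following picture precise. The natural cells have length $L$ along the level lines and width $\sqrt L$ across them. A cell typically contains a $t$-pin when $L^{3/2}t\approx\alpha$. The curvature moves the solution by about $L^2/m^2$ over the length of a cell. Equating this with $t$ gives (5.1).

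**5.1. How does the grid couple the level lines?** Assume (3.1). For an integer $L\le m^{3/5}$, define a metric on $Q_m$ by

$$d(x,y)=\max\Big(\frac{|x-y|}L,\ \frac{m\,|u^0(x)-u^0(y)|}{\sqrt L}\Big).$$

Let $\mathcal B(x,r)$ denote its closed balls. Call $x$ *inner* if its Euclidean distance to the complement of $Q''_m$ is at least $m^{2/3}$. If $x$ is inner, $r\sqrt L\ge C$ and $rL\le m^{2/3}$, then

$$cr^2L^{3/2}\le|\mathcal B(x,r)|\le Cr^2L^{3/2}. \tag{5.2}$$

To see this, note that $u^0$ is monotone on each horizontal line of $Q_m$, with increments of size between $c/m$ and $C/m$. So the ball meets at most $CrL$ such lines, each in at most $Cr\sqrt L$ pixels. Conversely, on each horizontal line within distance $crL$ of $x$, the level $u^0(x)$ is crossed within distance $rL/2$ of $x$. At least $cr\sqrt L$ pixels around that crossing belong to the ball.

The main step is a deterministic estimate. It does not require $\nabla h$ to be small.

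PROPOSITION 5.1. *There are constants $r_0\in(0,1)$, $A\ge1$ and $L_*$ with the following property. Let $L_*\le L\le m^{3/5}$, let $x$ be inner, and let $h$ be any function. Put*

$$M=\max_{\mathcal B(x,A)}|h|,\qquad B=B(h;\mathcal B(x,A)).$$

*Then for every $y\in\mathcal B(x,r_0)$,*

$$|h(x)-h(y)|\le\frac M4+C\Big(\frac{L^2}{m^2}+\Big(\frac{B\sqrt L}m\Big)^{1/2}+B\log m\Big). \tag{5.3}$$

See section 9.1 for the proof.

**5.2. The upper bound.**

PROPOSITION 5.2. *Under (3.1), the hypothesis of Corollary 4.3 holds.*

*Proof.*

1. *Levels and scales.* Let $s$ run over the numbers $2^jC_0t\le2\alpha$, $j\ge0$. For each $s$ put
$$k=\log(es/t),\qquad L=\lceil(A_0k\alpha/s)^{2/3}\rceil .$$
The constant $A_0$ is fixed in step 4, and $C_0\ge1$ is chosen after it.

   The ratio $k/s$ decreases with $s$. Hence $c(\log m)^{2/3}\le L\le Cm^{4/7}$, and Proposition 5.1 applies. By (5.1),
$$L^2/m^2\le CA_0^{4/3}\,t\,(kt/s)^{4/3}\le CA_0^{4/3}t. \tag{5.4}$$
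Choose $C_0$ so that the term $CL^2/m^2$ in (5.3) is at most $s/8$.

2. *An alternative at every large value.* Let $h$ be admissible, and let $x\in P_m$ satisfy $|h(x)|>s$. Start at $x$. As long as the maximum of $|h|$ on the ball of radius $A$ about the current point exceeds twice its current value, move to a point of maximum. After $i\le\log_2(2\alpha/s)$ moves we stop at a point $y$ with
$$d(x,y)\le Ai,\qquad|h(y)|>2^is,\qquad\max_{\mathcal B(y,A)}|h|\le2|h(y)| .$$
All pixels involved lie within $Cm^{3/5}\log m$ of $P_m$. They are therefore inner and belong to $P'_m$.

   Suppose that $\mathcal B(y,r_0)$ contains both an upper and a lower $(2^is/8)$-pin. Apply (5.3) to $y$ and to the upper pin if $h(y)>0$, or to the lower pin if $h(y)<0$. With $B=B(h;\mathcal B(y,A))$, we obtain
$$2^is/4\le C(B\sqrt L/m)^{1/2}+CB\log m .$$
Hence $B\ge2^i\beta_s$, where
$$\beta_s^{-1}=C\Big(\frac{\sqrt L}{ms^2}+\frac{\log m}s\Big).$$
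So for some $0\le i\le\log_2(2\alpha/s)$, one of the following holds:

   (a) $B(h;\mathcal B(x,A(i+1)))\ge2^i\beta_s$;

   (b) for some $y\in\mathcal B(x,Ai)$, the ball $\mathcal B(y,r_0)$ lacks an upper or a lower $(2^is/8)$-pin.

3. *Counting (a).* Let $N_s$ be the number of $x\in P_m$ that satisfy (a) for some $i$. Exchanging the sums and using (5.2),
$$N_s\le\sum_i\frac{C(i+1)^2L^{3/2}}{2^i\beta_s}\,B(h;P'_m).$$
By (5.4) and $sL^{3/2}\le C\log m$,
$$s^2N_s\le C\Big(\frac{L^2}m+sL^{3/2}\log m\Big)B(h;P'_m)\le C\Big(mt\,(kt/s)^{4/3}+\log^2m\Big)B(h;P'_m).$$
The sum of $(kt/s)^{4/3}$ over the levels is bounded. There are $O(\log m)$ levels, and $\log^3m\le mt$. Thus
$$\sum_ss^2N_s\le Cmt\,B(h;P'_m).$$

4. *Counting (b).* This event depends only on the noise. By (5.2), a maximal $r_0/2$-separated subset of $\mathcal B(x,Ai)$ has at most $C(i+1)^2$ points. Each ball in (b) contains the ball of radius $r_0/2$ about one of these points. So the probability that (b) holds for some $i$ is at most
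$$\sum_iC(i+1)^2\exp\big(-cL^{3/2}2^is/\alpha\big)\le\sum_iC(i+1)^2e^{-cA_0k2^i}\le C(t/s)^3,$$
once $A_0$ is fixed with $cA_0\ge3$. Let $N'_s$ be the number of $x\in P_m$ that satisfy (b) for some $i$. Then $\mathbb E\sum_ss^2N'_s\le Cnt^2$.

5. *Conclusion.* We have
$$\sum_{P_m}h^2\le n(C_0t)^2+4\sum_ss^2(N_s+N'_s).$$
This is (4.6), with $Z=n(C_0t)^2+4\sum_ss^2N'_s$. □

Together with Corollary 4.3, this proves part 1 of Theorem 3.1.

**5.3. The lower bound.** We now prove part 2, without using (3.1). Since $U$ is $C^2$,

$$m\operatorname{div}z(x)-\operatorname{div}(\nabla U/|\nabla U|)(x/m)\to0$$

uniformly on $Q'_m$. The problem is symmetric under a change of sign. We may therefore assume that $\operatorname{div}z\ge c/m$ on $P_m$, for a fixed square $P$ in the interior of $Q'$.

Let $L=(\alpha/t)^{2/3}$, so that $L^2=m^2t$. Place in $mP$ at least $cn/L^2$ disjoint squares of side $4L$, centered at pixels. In the square with center $x$, put $\nu=z(x)$ and $\tau=\nu^\perp$, and consider the rectangles

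$$\{p:\ 0<\tau\cdot(p-x)<L,\quad i\sqrt L<\nu\cdot(p-x)<(i+1)\sqrt L\},\qquad0\le i<\lfloor\sqrt L\rfloor .$$

Call a rectangle *free* if it contains no upper $t$-pin. This has probability at least $(1-t/2\alpha)^{CL^{3/2}}\ge c$.

Fix a nonzero $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$, and a number $\epsilon\in(0,1)$. On each free rectangle set

$$g(p)=\epsilon t\,\chi\Big(\frac{\tau\cdot(p-x)}L\Big)\,\chi\Big(\frac{\nu\cdot(p-x)}{\sqrt L}-i\Big),$$

and set $g=0$ elsewhere. Then $g$ is admissible, and $\mathbb E\sum g\operatorname{div}z\ge c\epsilon mt$.

As a function on $\mathbb R^2$, $g$ has first derivatives $O(\epsilon t/\sqrt L)$. Its derivative along $\tau$ and its second derivatives are $O(\epsilon t/L)$. Also $|z(p)-\nu|\le CL/m$ on the square, and $L^{3/2}\le m$. The discrete gradient therefore satisfies

$$|\nabla g|\le C\epsilon t/\sqrt L=o(1/m),\qquad|z^\perp\cdot\nabla g|\le C\epsilon t/L .$$

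By the first bound, $w=\nabla u^0+\nabla g$ satisfies $|w|>\mu$ and $z\cdot w\ge c/m$. Hence

$$B_p(\nabla g)=|w|-z\cdot w=\frac{(z^\perp\cdot\nabla g)^2}{|w|+z\cdot w}\le\frac{Cm\epsilon^2t^2}{L^2}=\frac{C\epsilon^2t}m .$$

Thus $\mathbb E\Gamma(g)\ge(c\epsilon-C\epsilon^2)mt$. Fix $\epsilon$ small and apply Corollary 4.4. □

## 6. Smoothing above the slope.

This section proves Theorem 3.2. We work in setting II, where $m^2t^2=\alpha\log m$.

**6.1. The upper bound.** For an edge $e$ of the grid, $|v_e|$ denotes the size of the increment of $v$ along $e$.

PROPOSITION 6.1. *Let $\mathcal D$ be a discrete rectangle with sides between $cm$ and $Cm$. There is a random variable $Z$, with $\mathbb EZ\le Cnt^2$, such that every admissible $h$ satisfies*

$$\sum_{\mathcal D}h^2\le Z+Cmt\sum_{e\subset\mathcal D}\rho(|h_e|). \tag{6.1}$$

*Proof.*

1. *A potential estimate.* Let $S$ be a discrete square of side $\ell\le Cm$. For $F\subset S$, write $v_F$ for the mean of $v$ over $F$. Given $x\in S$, choose nested subsquares containing $x$, with sides $1,2,4,\dots$ and ending with $S$. The $l^1$ Poincaré inequality bounds the difference between consecutive means. Summing these bounds gives
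$$|v(x)-v_S|\le C\sum_{e\subset S}\frac{|v_e|}{1+\operatorname{dist}(e,x)} .$$
Average this over $x$ in a nonempty set $F\subset S$. The averaged kernel has squared $l^2$ norm at most $C\log m$, and maximum at most $C|F|^{-1/2}$. Separate the edges with $|v_e|\le1/m$ from the others. With $D=\sum_{e\subset S}\rho(|v_e|)$, we get
$$|v_F-v_S|\le C\Big(\frac{D\log m}m\Big)^{1/2}+\frac{CD}{|F|^{1/2}}. \tag{6.2}$$

2. *Good squares.* Let $s$ run over the numbers $2^jt\le2\alpha$, $j\ge0$. Put
$$k=\log(es/t),\qquad\ell=\lceil(48k\alpha/s)^{1/2}\rceil .$$
Then $k\le C\log m$, $kt/s\le1$ and $\sqrt k\le\ell=o(m)$. Cover $\mathcal D$ by squares $S\subset\mathcal D$ of side $\ell$, with overlap at most $4$.

   Call $S$ *good* if it contains at least $k$ upper $s$-pins. The expected number of such pins is at least $24k$. By Chernoff's bound, $S$ is bad with probability at most $e^{-3k}\le(t/s)^3$.

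3. *One level.* Let $v^s=\min((h-s)_+,s)$. On a good square, $v^s$ vanishes on the set of pins and equals $s$ on $F=\{x\in S:h(x)>2s\}$. If $F$ is nonempty, apply (6.2) to these two sets:
$$s\le C(D\log m/m)^{1/2}+CD\big(|F|^{-1/2}+k^{-1/2}\big),\qquad D=\sum_{e\subset S}\rho(|v^s_e|).$$
One of the two terms on the right is at least $s/2$. Since $|F|\le\ell^2$ and $\sqrt k\le\ell$, in either case
$$s^2|F|\le C\ell^2\Big(\frac{\log m}m+\frac s{\sqrt k}\Big)D\le C\Big(\frac{kt}s\,mt+\alpha\sqrt k\Big)D\le Cmt\,D .$$

4. *All levels.* The ratio $\rho(r)/r$ is nondecreasing, so $\rho$ is superadditive. Also $\sum_s|v^s_e|\le|h_e|$. Therefore $\sum_s\rho(|v_e^s|)\le\rho(|h_e|)$. Now
$$\sum_{\mathcal D}h_+^2\le4t^2|\mathcal D|+16\sum_ss^2\,\#\{h>2s\}.$$
The good squares contribute at most $Cmt\sum_e\rho(|h_e|)$. The bad squares contribute at most $16\sum_ss^2\sum_{S\text{ bad}}|S|$. This quantity depends only on the noise, and its expectation is at most $Cn\sum_st^3/s\le Cnt^2$.

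   The negative part of $h$ is treated in the same way, with lower pins. □

By (4.3), inequality (6.1) with $\mathcal D=P_m$ implies (4.6). Corollary 4.3 then gives the upper bound of Theorem 3.2. The function $U$ entered only through (4.1) and (4.3), which gives the stated uniformity.

**6.2. The lower bound.** In case (i) we have $z=m\nabla u^0$, so $m\operatorname{div}z(x)-\Delta U(x/m)\to0$ uniformly. As before, we may assume that $\operatorname{div}z\ge c/m$ on $P_m$, for a fixed square $P$ in the interior of $Q'$.

We use logarithmic cutoffs around the pins, as in [4]. Let $s=\epsilon t$, $r=m^{1/4}$, and

$$\omega(x)=\min\Big(1,\frac{\log(1+|x|)}{\log(1+r)}\Big).$$

Then $\omega(0)=0$ and $\sum|\nabla\omega|^2\le C/\log m$. Fix a nonzero $\chi\in C^1_c(\operatorname{int}P)$ with $0\le\chi\le1$, and put

$$g(x)=s\,\chi(x/m)\min_y\omega(x-y).$$

The minimum runs over the upper $s$-pins $y\in P_m$, and equals $1$ if there are none. We have $0\le g\le s$, and $g$ vanishes at every upper $s$-pin. So $g$ is admissible.

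At a given pixel, the minimum is less than $1$ with probability at most $Cr^2s/\alpha\to0$. Hence $\mathbb E\sum g\operatorname{div}z\ge cms$.

The increment of a minimum is at most the largest of the increments, and the expected number of pins is at most $ns/\alpha$. By (4.1),

$$\mathbb E\sum_xB_x(\nabla g)\le Cms^2\Big(1+\frac{ns}{\alpha\log m}\Big)=Cms\,(s+\epsilon^2).$$

For a small fixed $\epsilon$ we get $\mathbb E\Gamma(g)\ge cmt$, and Corollary 4.4 applies. □

## 7. How many iterations are needed?

The purpose of the computation is to approach $u^0$, so the minimization need not be carried to high precision. We combine Proposition 6.1 with restarting, a device that goes back to [10].

> **Algorithm 1: Restarted Nesterov scheme for (1.2)**
>
> **Input:** $f$, $\alpha$, $\mu$, and $E=J_\mu$ or $\tilde J_\mu$.
>
> Set $u=f$ and $N=\lceil n^{1/4}\log n\rceil$.
>
> **Repeat** $\lceil3\log_2m\rceil$ times: run the scheme of section 2.2 from $x^0=u$, and set $u=y^N$.
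>
> **Output:** $u$.

THEOREM 7.1. *Under the assumptions of case (i) or (ii) of Theorem 3.2, Algorithm 1 uses $O(n^{1/4}\log^2n)$ iterations and returns an image with risk at most $C\alpha\log n/n$.*

*Conversely, consider any scheme whose output at each pixel depends only on the data within $l^\infty$ distance $N'$ of that pixel. If its risk is at most $C\alpha\log n/n$ for all constant images with values in $[0,1]$, then $N'\ge c(\alpha n/\log n)^{1/4}$.*

*Proof.*

1. *Reduction to a globally smooth image.* The projector $\Pi_K$ acts pixel by pixel, so one iteration moves information by one pixel. There are $o(m)$ iterations. The output on $Q'_m$ is thus unchanged if we modify the data outside $Q''_m$ and enlarge the grid, keeping the same $N$ and the same number of restarts.

   Choose $V\in C^2_c(\mathbb R^2)$ equal to $U$ on $Q''$. In case (i) we also require $\max|\nabla V|<\gamma$. To obtain this, fix $\gamma'$ with $\max_Q|\nabla U|<\gamma'<\gamma$, and extend $U$ to a compactly supported $\gamma'$-Lipschitz function. Mollify the extension at a small scale, and glue it to $U$ by a fixed cutoff supported in the interior of $Q$ and equal to $1$ on $Q''$.

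   We may now take $u^0(x)=V(x/m)$, with independent uniform noise, on a square grid $\mathcal D$ of side $O(m)$. We choose $\mathcal D$ so that $u^0$ vanishes near its boundary. Then (4.1) and (4.3) hold on all of $\mathcal D$.

2. *Contraction.* Let $h_j$ be the error after $j$ rounds, and $X_j=\mathbb E|h_j|_2^2$. Apply (2.1) with $v=u^0$ and multiply by $\mu m$:
$$B(h_{j+1};\mathcal D)\le\sum h_{j+1}\operatorname{div}z+\frac{16m}{N^2}|h_j|_2^2 .$$
Proposition 6.1 then gives
$$X_{j+1}\le Cnt^2+Ct\,\mathbb E|h_{j+1}|_1+\frac{Cm^2t}{N^2}X_j .$$
The middle term is at most $Cnt^2+X_{j+1}/2$, and $m^2t/N^2\to0$. Hence $X_{j+1}\le Cnt^2+X_j/2$. Since $X_0\le Cn$, the first claim follows.

3. *The converse.* Compare the constant images $0$ and $\theta=\alpha/(2N'+1)^2$. The laws of the data seen by one pixel are at total variation distance at most $(2N'+1)^2\theta/(2\alpha)=1/2$. So the two mean square errors at that pixel add up to at least $\theta^2/4$. Summing over $Q'_m$ gives $\theta^2\le C\alpha\log n/n$, which is the claim. □

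## 8. Discussion and conclusion.

For uniform noise, smoothing the total variation improves the exponent of the error on smooth regions that satisfy the assumptions of Theorem 3.1. The transition occurs when $\mu$ crosses the slope of the image, and its location does not depend on $\alpha$. The lower bound is local. A single window as in part 2 of Theorem 3.1 therefore forces a mean square error of at least $c\,\alpha^{8/7}n^{-6/7}$ on the whole image.

In [16, §5.1], $J_\mu$ is preferred to $\tilde J_\mu$ because it approximates $J$ twice as closely. For restoration, the ranking can be reversed by a power of $n$. When $\mu=\gamma/m$ is below the slope, $J_\mu$ coincides with $J$ near the true gradient and inherits the rate $n^{-6/7}$. With the same $\mu>0$, the functional $\tilde J_\mu$ already achieves $O(\log n/n)$.

Our results concern windows without edges, the identity transform, and independent noise of known amplitude. They do not cover the wavelet quantization experiment of [16] itself. We have not proved the upper bound of Theorem 3.1 where (3.1) fails, and we have not determined the rate when $\mu$ equals the slope.

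## 9. Appendix.

**9.1. Proof of Proposition 5.1.** Let $u=u^0+h$ and $\nu=z(x)$. Let $\lambda$ be the affine function with $\lambda(x)=u^0(x)$ and gradient $\nabla u^0(x)$. For $|p-x|\le CL$,

$$|u^0(p)-\lambda(p)|\le CL^2/m^2,\qquad|z(p)-\nu|\le CL/m. \tag{9.1}$$

We repeatedly use $L^{3/2}/m\le m^{-1/10}$.

*1. A random walk along the level line.* By (3.1), the three numbers $\nu\cdot v$, for $v\in\{0,e_1,e_2\}$, differ pairwise by at least $c$. Label these vectors $v_-,v_0,v_+$ in increasing order of $\nu\cdot v$. Put

$$a_\pm=v_\pm-v_0,\qquad e=a_+-a_- .$$

Then $e\cdot\nu\ge c$, and there is $\theta\in[c,1-c]$ such that $\tau=\theta a_++(1-\theta)a_-$ is orthogonal to $\nu$. Writing $p'=p-v_0$, we have the exact identities

$$\theta u(p+a_+)+(1-\theta)u(p+a_-)-u(p)=\tau\cdot\nabla u(p'), \tag{9.2}$$

$$u(p+a_+)-u(p+a_-)=e\cdot\nabla u(p'). \tag{9.3}$$

The pair $(a_-,e)$ is a basis of $\mathbb Z^2$. So each pixel can be written uniquely as $p=x+j\tau+we$, with $j\in\mathbb Z$ and $w\in\mathbb R$. We call the sets $\{j=\text{const}\}$ *rows*. Consecutive pixels of a row differ by $e$. Let

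$$\mathcal R=\{p:\ |j|\le L,\ |w|\le H\sqrt L\}.$$

The constants are chosen in the order $H$ large, $r_0$ small, and $L_*\ge H^2$ large.

We have $\lambda(p)-\lambda(x)=w\,e\cdot\nabla u^0(x)$, with $c/m\le e\cdot\nabla u^0(x)\le C/m$. Together with (9.1), this has two consequences. First, all pixels within distance $3$ of $\mathcal R$ lie in $\mathcal B(x,A)$, for $A=CH$. Second, every $y\in\mathcal B(x,r_0)$ satisfies

$$|j(y)|\le Cr_0L,\qquad|w(y)|\le Cr_0\sqrt L. \tag{9.4}$$

*2. Weighted bounds on the gradient.* For $p\in\mathcal R$, put $G(p)=|\nabla u(p')|$ and $\beta(p)=B_{p'}(\nabla h(p'))$. Then $\sum_{\mathcal R}\beta\le B$. By (4.2), at the pixel $p'$,

$$z\cdot\nabla u\ge G-\beta,\qquad(z^\perp\cdot\nabla u)^2=(G-z\cdot\nabla u)(G+z\cdot\nabla u)\le2\beta G .$$

By (9.1), $|\tau\cdot z|\le CL/m$ and $e\cdot z\ge c$. Decomposing $\tau$ and $e$ in the basis $(z,z^\perp)$, we get

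$$|\tau\cdot\nabla u(p')|\le C\sqrt{\beta G}+C\frac LmG,\qquad cG\le e\cdot\nabla u(p')+C\beta. \tag{9.5}$$

Sum the second inequality over an interval $I$ of a row of $\mathcal R$. By (9.3), the sum of $e\cdot\nabla u(p')$ telescopes to a difference of two values of $u^0+h$. Hence

$$\sum_IG\le C\Big(\sum_I\beta+\frac{|I|}m+M\Big).$$

A nonnegative unimodal weight $\omega$ on the row is a superposition of indicator functions of intervals. Therefore

$$\sum\omega G\le C\Big(\sum\omega\beta+\frac1m\sum\omega+M\max\omega\Big). \tag{9.6}$$

*3. A mean value formula.* From $y\in\mathcal B(x,r_0)$, start the walk with steps $a_+$ and $a_-$, taken with probabilities $\theta$ and $1-\theta$. At each step $j$ increases by $1$, and $w$ is a martingale with increments bounded by $1$. Stop the walk when it reaches the row $j=L$ or when $|w|>H\sqrt L$. This takes at most $2L$ steps. Let $X^y$ be the final position.

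After $i$ steps, the law $\pi_i$ of the unstopped walk is a binomial law on one row. It is unimodal, and $\max\pi_i\le C(i+1)^{-1/2}$. Let $\pi$ be the restriction of $\sum_i\pi_i$ to $\mathcal R$. Apply (9.6) to $\pi$ and to $\pi^2$ on each row, and sum over the rows:

$$\sum\pi G\le C\Big(B+\frac Lm+M\sqrt L\Big),\qquad\sum\pi^2G\le C\Big(B+\frac{\sqrt L}m+M\log m\Big).$$

Let $v=u-\lambda$. Since $\tau\cdot\nabla\lambda=0$, the left side of (9.2) is unchanged when $u$ is replaced by $v$. Optional stopping, (9.5) and the Cauchy–Schwarz inequality give

$$\begin{aligned}|v(y)-\mathbb Ev(X^y)|&\le\sum_p\pi(p)\,|\tau\cdot\nabla u(p')|\\&\le C\sqrt B\Big(B+\frac{\sqrt L}m+M\log m\Big)^{1/2}+C\frac Lm\Big(B+\frac Lm+M\sqrt L\Big)\\&\le\frac M{20}+C\Big(\frac{L^2}{m^2}+\Big(\frac{B\sqrt L}m\Big)^{1/2}+B\log m\Big).\end{aligned}\tag{9.7}$$

The last line uses Young's inequality and $L^{3/2}/m\to0$. The same estimate holds for the walk started at $x$.

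*4. Comparison of the two walks.* By Kolmogorov's maximal inequality, each walk is stopped by the condition $|w|>H\sqrt L$ with probability at most $C/H^2$.

Without this stopping, the two walks reach the row $j=L$ with shifted binomial laws. In the coordinate $w$, their means are $0$ and $w(y)$. Their variances are $\theta(1-\theta)L$ and $\theta(1-\theta)(L-j(y))$. The de Moivre–Laplace local limit theorem holds uniformly for $\theta\in[c,1-c]$. With (9.4), it shows that these two laws are at total variation distance at most $Cr_0+o(1)$ as $L\to\infty$.

We can thus fix $H$, $r_0$ and $L_*$ so that the laws of $X^x$ and $X^y$ are at distance at most $1/20$. By (9.1), $|v-h|\le CL^2/m^2$ at all pixels involved. Hence

$$|\mathbb Ev(X^x)-\mathbb Ev(X^y)|\le\frac M{10}+C\frac{L^2}{m^2}.$$

Adding (9.7) for $x$ and for $y$ proves (5.3). □

**9.2. Proof of Proposition 3.3.** Let $r=\lfloor(\alpha n)^{1/4}\rfloor$. Place $p\ge cn/r^2$ disjoint squares $x_j+(0,r)^2$ in $mQ'$, with $x_j\in\mathbb Z^2$. Fix a nonzero $\chi\in C_c^\infty((0,1)^2)$ with $0\le\chi\le1$. For $\sigma\in\{0,1\}^p$, set

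$$V_\sigma(y)=U(y)+\epsilon'\frac{r^2}{m^2}\sum_j\sigma_j\,\chi\Big(\frac{my-x_j}r\Big).$$

Here $\epsilon'\le1$ is chosen, independently of $m$, so that $\|V_\sigma-U\|_{C^2}\le\epsilon$. The images are left unchanged outside $Q_m$.

Changing one $\sigma_j$ shifts at most $r^2$ observations, each by at most $r^2/n$. The law of the data therefore changes by at most $r^4/(2\alpha n)\le1/2$ in total variation. Under this condition, Assouad's lemma [14, Theorem 2.12] states that for any estimator of $\sigma$ there is a value of $\sigma$ for which the expected number of wrong coordinates is at least $p/4$.

Given an estimator of the image, estimate $\sigma_j$ by the closer of the two candidates on the $j$-th square. Each mistake costs at least $c_\epsilon r^2(r^2/n)^2$ in squared error. The largest risk is therefore at least $c_\epsilon r^4/n^2\ge c_\epsilon\alpha/n$. □
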